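# Sharp Horizon Dependence of Deep Fitted Q-iteration on α-mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for deep fitted Q-iteration grow like the cube of the effective horizon $H$ once the size of the value function is counted. We determine the optimal dependence for $\gamma$-Hölder models in dimension $d$, observed along one α-mixing trajectory of length $n$. With unit rewards, concentration coefficient $C$ and mixing time $t_{\rm mix}$, the minimax policy error is

$$H\,\min\{H,\;Ct_{\rm mix}\}^{\frac{\gamma+d}{2\gamma+d}}\,(C/n)^{\frac{\gamma}{2\gamma+d}}$$

up to logarithms, whenever this quantity is at most $H/t_{\rm mix}$. It is attained by ReLU networks, using a fixed-point form of fitted Q-iteration with a variance-penalized loss.

## 1 Introduction

Batch reinforcement learning seeks a good policy for a Markov decision process (MDP) from recorded transitions. Deep fitted Q-iteration (DFQI) does so by repeatedly fitting a ReLU feedforward neural network (FNN) to Bellman targets. Let $\zeta$ be the discount factor, $d$ the dimension, and $\gamma=s+r$ the Hölder smoothness, where $s\in\mathbb N_0$ and $r\in(0,1]$. Put

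$$H=(1-\zeta)^{-1},\qquad \beta=\gamma/(2\gamma+d).$$

For an α-mixing trajectory with mixing exponent $\eta$, Kang et al. (2023) bound the policy error, up to logarithms, by

$$H^2\,C_{\nu,\mu}\,d^{\,s+(\gamma\vee1)/2}\,n^{-\frac{\gamma\eta}{(1+\eta)(d+4\gamma)}}. \tag{1}$$

The omitted constant grows at least linearly with the size of the values, which is of order $H$ in general.

The exponent $\beta$ in $n$ is known for independent batches (Fan et al., 2020). Later work treats reused data (Nguyen-Tang et al., 2022), mixing data (Feng et al., 2023; Halgryn et al., 2026) and adaptive data (Haußmann et al., 2026). The usual error propagation costs $H^2$, and one of these two factors can be removed (Scherrer & Lesner, 2012; Xie & Jiang, 2020).

Sharp horizon dependence is known for finite MDPs (Azar et al., 2013; Li et al., 2024). It improves if one assumes mixing under optimal policies or a small span of the optimal value (Wang et al., 2023; Zurek & Chen, 2024). For Lipschitz models with lower-bounded sampling densities, Zhao & Lai (2023) give a nearest-neighbor bound that is linear in $H$. We know of no result for Hölder MDPs that is jointly sharp in sample size, horizon, coverage and mixing time.

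This paper goes beyond these results in three ways. (1) Under the hypotheses of Kang et al. (2023), a modified DFQI improves the exponents of $n$, $H$, $C_{\nu,\mu}$ and $d$ in (1). With bounded concentration coefficients, the factor $H^2$ becomes $H^{1-\beta}$, which is optimal. (2) We prove that coverage and α-mixing of the *behavior* trajectory already confine the optimal value function to a short interval, outside a negligible set. For smooth MDPs, this turns the total dependence $H^3$ into $H$. (3) We prove a lower bound that matches in all four parameters.

## 2 Method and Results

The analysis combines error propagation (Proposition C.1), a statistical bound (Theorem C.1), network approximation (Theorem C.2) and the confinement of the optimal value (Theorem C.3). Notation is collected in Appendix A.

Let $\mathcal F_b$ be the FNNs with values in $[b,b+S]$, and let $\mathcal G$ be a class of FNNs bounded by $1/(4S)$, both defined in Appendix A.2. For a candidate $f$ and a target network $g$, set

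$$\delta_i=f(U_i)-R_i-\zeta\max_a g(X_i',a),\qquad U_i=(X_i,A_i).$$

We replace the squared loss by

$$\widehat{\mathcal L}(f,g)=\max_{w\in\mathcal G}\frac1n\sum_{i=1}^n\Big[w(U_i)\delta_i-\tau|w(U_i)|-w(U_i)^2\delta_i^2\Big]. \tag{2}$$

Testing Bellman residuals against an auxiliary function goes back to Antos et al. (2008) and Xie & Jiang (2020). The quadratic penalty is related to Bennett & Kallus (2023) and Li & Jun (2025), and it takes the place of explicit variance weights (Di et al., 2024). Ignoring discrepancies below the approximation error $\tau$ follows Amortila et al. (2024). Restricting the span of value functions follows Bartlett & Tewari (2009).

We use (2) in two ways. The *iterative form* starts from $\widehat Q_0=0$ and computes

$$\widehat Q_j\in\arg\min_{f\in\mathcal F_0}\widehat{\mathcal L}(f,\widehat Q_{j-1}),\qquad j=1,\dots,J. \tag{3}$$

As in Scherrer & Lesner (2012), its policy $\bar\pi_J$ acts greedily for $\widehat Q_{(J-m+1)\vee1}$ at step $m\ge1$. The *fixed-point form* computes

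$$\widehat Q\in\arg\min_{f\in\mathcal F_b,\ 0\le b\le\mathcal B}\widehat{\mathcal L}(f,f) \tag{4}$$

and returns the stationary greedy policy $\widehat\pi$ of $\widehat Q$.

**Definition 2.1 (α-mixing).** For the transitions $Z_i=(X_i,A_i,R_i,X_i')$, let $\alpha_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $i\ge1$, $E\in\sigma(Z_1,\dots,Z_i)$ and $E'\in\sigma(Z_{i+m},Z_{i+m+1},\dots)$.

**Definition 2.2 (Smooth MDP).** An MDP is $L$-smooth if its mean reward lies in $\mathcal H^\gamma(LR_{\max})$ and $Pv\in\mathcal H^\gamma(L)$ for every measurable $v:\mathcal X\to[0,1]$.

Here $L\ge1$, and $\mathcal H^\gamma$ is the Hölder ball of Definition C.2. Smoothness of this kind is the usual sufficient condition for completeness (Fan et al., 2020). We assume throughout:

- **(A1)** The trajectory is stationary, and $\alpha_m\le\bar\alpha\exp(-(m/t_{\rm mix})^\eta)$ with $\bar\alpha,t_{\rm mix}\ge1$ and $\eta>0$.
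- **(A2)** The coefficients of Definition C.1 satisfy $(1-\zeta)\sum_{m\ge1}\zeta^{m-1}c(m)\le C$.
- **(A3)** $Q^*\le\mathcal B$, where $R_{\max}\le\mathcal B\le HR_{\max}$. The choice $\mathcal B=HR_{\max}$ is always valid.

Unless stated otherwise, the constants $c,c',c_0,c_1$ depend only on $\gamma,L,\eta,\bar\alpha$ and the number of actions, and $c$ may change between occurrences. Given $S$ and a tuning parameter $\xi$, the width, depth and tolerance are

$$k=\big\lceil c_1^{-1}\xi^{-1/(4\gamma+2d)}\big\rceil,\quad \mathcal W=(c_0k)^d,\quad \mathcal D=\lceil c_0d\log\mathcal W\rceil,\quad \tau=12\cdot2^\gamma LS\,d^sk^{-2\gamma}.$$

With $\Lambda=\log(3nHC)$, define

$$\mathrm{Err}(S,\xi)=c\Big[d^s\Lambda^{3/2}\,e_n+\Lambda^{3+2/\eta}\,t_{\rm mix}\,e_n^2/\mathcal B\Big],\qquad e_n=HS\xi^\beta .$$

**Theorem 2.1.** *Let $S=\mathcal B$. Suppose that every $\mathcal T^*\widehat Q_{j-1}$ lies in $\mathcal H^\gamma(L\mathcal B)$ and is at most $\mathcal B$. Take*

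- *(a) $\xi=C^2/n$, with no further assumption; or*
- *(b) $\xi=C^2/(Hn)$, if $c(m)\le C$ for all $m$; or*
- *(c) $\xi=C/(Hn)$, if the MDP is $L$-smooth.*

*Then*

$$\mathbb E\|Q^*-Q^{\bar\pi_J}\|_{L_1(\nu)}\le \mathrm{Err}(\mathcal B,\xi)+\zeta^{J+1}\mathcal B .$$

Our main result also uses mixing to shrink $S$.

**Theorem 2.2.** *Let the MDP be $L$-smooth, and set*

$$m_0=\big\lceil t_{\rm mix}(2\Lambda+\log\bar\alpha)^{1/\eta}\big\rceil,\qquad S=\min\{\mathcal B,\ 30\,Cm_0\Lambda R_{\max}\},\qquad \xi=\frac{C\mathcal B}{HSn}.$$

*Then*

$$\mathbb E\|Q^*-Q^{\widehat\pi}\|_{L_1(\nu)}\le\mathrm{Err}(S,\xi),\qquad\text{where } e_n=(HS)^{1-\beta}(C\mathcal B/n)^\beta .$$

**Theorem 2.3.** *Let $\zeta\ge1/2$, $C\ge16$, $t_{\rm mix}\ge2$, $\bar\alpha\ge8$ and $R_{\max}\le\mathcal B\le HR_{\max}$. Let $L$ exceed a constant depending only on $\gamma$. Consider the $L$-smooth two-action problems that satisfy (A1), (A3) and $\sup_mc(m)\le C$. There is $c_*=c_*(\gamma,d)>0$ such that, for every $n$ and every rule mapping the data to a Markov policy $\pi$, possibly time dependent, the following hold.*

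*(i) If $\eta\le1$ and $S_0=\min\{\mathcal B,Ct_{\rm mix}R_{\max}\}$, then one of these problems has*

$$\mathbb E\|Q^*-Q^\pi\|_{L_1(\nu)}\ge c_*\min\big\{\mathcal B,\ (HS_0)^{1-\beta}(C\mathcal B/n)^\beta\big\}.$$

*(ii) For any $\eta$, one of these problems satisfies the hypothesis of Theorem 2.1 for all possible iterates and has*

$$\mathbb E\|Q^*-Q^\pi\|_{L_1(\nu)}\ge c_*R_{\max}\min\{1,\ H^{1-\beta}(C/n)^\beta\}.$$

Kang et al. (2023) assume that $Q^*$ and the Bellman images of the iterates lie in $\mathcal H^\gamma(B)$. Theorem 2.1 covers this with $\mathcal B=\min\{B\vee R_{\max},HR_{\max}\}$ and $L=1\vee(B/R_{\max})$. The error never exceeds $\mathcal B$, so for fixed mixing parameters and large $J$ our bound is $d^se_n$ up to logarithms. Since (A2) holds with $C=HC_{\nu,\mu}$, case (a) gives

$$\mathcal B\,H^{1+2\beta}\,C_{\nu,\mu}^{2\beta}\,d^s\,n^{-\beta}.$$

As $2\beta<1$, this improves every exponent in (1). Cases (b) and (c) give $\mathcal BH^{1-\beta}C^{2\beta}d^sn^{-\beta}$ and $\mathcal BH^{1-\beta}C^\beta d^sn^{-\beta}$. For fixed $\mathcal B$ and $R_{\max}$, Theorem 2.3(ii) shows that both are optimal in $(n,H)$, and that the second is also optimal in $C$.

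Theorems 2.2 and 2.3(i) match up to logarithms whenever $e_n\le\mathcal B/t_{\rm mix}$. In particular, take $R_{\max}=1$, $\mathcal B=H$ and fixed $d$. For $\epsilon$ below a constant multiple of $H/t_{\rm mix}$, the number of transitions needed for error $\epsilon$ is

$$\widetilde\Theta\Big(C\,\min\{H,Ct_{\rm mix}\}^{1+d/\gamma}\,(H/\epsilon)^{2+d/\gamma}\Big).$$

## 3 Conclusion

For Hölder MDPs observed along a mixing trajectory, the normalized error $(1-\zeta)\|Q^*-Q^\pi\|_{L_1(\nu)}$ stops growing with the horizon, up to logarithms, once $H$ exceeds $Ct_{\rm mix}$. Our bounds concern the loss (2), exact optimization and known tuning constants. We do not know whether least squares attains them, or whether the iterative form attains Theorem 2.2. We do not claim that the logarithms, the term in $e_n^2$ or the factor $d^s$ are optimal.

## A Background and Notations

### A.1 Markov Decision Process

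The state space is $\mathcal X=[0,1]^d$ and the action set $\mathcal A$ is finite. Finiteness is forced by any finite concentration coefficient: always playing $a$ gives $1\le c(1)\,\mu(\mathcal X\times\{a\})$, so $|\mathcal A|\le c(1)$. Haußmann et al. (2026) discuss this obstruction. We need no absolute continuity.

Rewards lie in $[0,R_{\max}]$ and have mean $\bar R(x,a)$. We write

$$Pv(x,a)=\int v\,dP(\cdot|x,a),\qquad V_Q=\max_aQ(\cdot,a),\qquad \mathcal T^*Q=\bar R+\zeta PV_Q.$$

The fixed point of $\mathcal T^*$ is $Q^*$, its greedy policy is $\pi^*$, and $V^*=V_{Q^*}$. For a Markov policy $\pi=(\pi_1,\pi_2,\dots)$, $Q^\pi(x,a)$ is the expected discounted return when step $0$ is $(x,a)$ and step $m\ge1$ uses $\pi_m$.

The data follow a fixed stationary Markov behavior policy, with $X_i'=X_{i+1}$. Given $U_i$ and the past, $(R_i,X_i')$ is drawn from the MDP at $U_i$. The law of $U_i$ is $\mu$. We use the same symbol for a state-action law and its state marginal. Stationarity gives $\mu(Pv)=\mu(v)$.

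### A.2 ReLU-activated Feedforward Neural Networks

Let $\mathcal N(\mathcal W,\mathcal D)$ consist of the functions on $\mathcal X\times\mathcal A$ given, for each action, by a fully connected ReLU network of width at most $\mathcal W$ and depth at most $\mathcal D$, with parameters bounded by $2^{\mathcal D}$. Put $\mathcal N=\mathcal N(\mathcal W,\mathcal D)$ and $\mathcal N^+=\mathcal N(4\mathcal W,2\mathcal D)$. Define

$$\mathcal F_b=\{b+S[f]_0^1:f\in\mathcal N\},\qquad \mathcal G=\{(4S)^{-1}[w]_{-1}^1:w\in\mathcal N^+\}.$$

Clipping costs one ReLU layer. These classes are compact in the supremum norm, and we fix measurable minimizers.

### A.3 Other Notations

| Notation | Meaning |
|---|---|
| $y\vee z$, $y_+$ | $\max\{y,z\}$ and $\max\{y,0\}$ |
| $[y]_u^v$ | The point of $[u,v]$ nearest to $y$ |
| $\rho(f)$ | $\int f\,d\rho$ |
| $\mathbb P_nf$ | $n^{-1}\sum_{i=1}^nf(Z_i)$ |

## B DFQI Algorithm

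**Algorithm 1** Variance-penalized DFQI

```
Input: one trajectory Z_1,...,Z_n and the parameters S, xi.
Iterative form:
    Set Q_0 = 0.
    For j = 1,...,J, obtain Q_j from (3), using the same data each time.
    Output the greedy rules of Q_J, Q_{J-1}, ..., Q_1, played in this order.
Fixed-point form:
    Obtain Q from (4) and output its greedy policy.
```

## C Error Analysis

Except in Theorem C.3 and Section C.5, we rescale rewards so that $S=1$. Then $R_{\max}\le1\le\mathcal B$, and $(1-\zeta)b\le R_{\max}$ for all $b\in[0,\mathcal B]$.

**Definition C.1 (Concentration coefficients).** Let $\rho_m^\pi$ be the state-action law at step $m\ge1$ when step $0$ has law $\nu$. Put $c(m)=\sup_\pi\|d\rho^\pi_m/d\mu\|_\infty$, where $\pi$ ranges over all Markov policies. The coefficient in (1) is $C_{\nu,\mu}=(1-\zeta)^2\sum_mm\zeta^{m-1}c(m)$.

For functions $Q_0,\dots,Q_J$, write $V_j=V_{Q_j}$, $\varepsilon_j=Q_j-\mathcal T^*Q_{j-1}$ and

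$$\mathcal E(\pi)=\sum_{m=1}^J\zeta^{m-1}\rho_m^\pi(|\varepsilon_{J-m+1}|).$$

The next statement is the telescoping argument of Scherrer & Lesner (2012) and Xie & Jiang (2020).

**Proposition C.1 (Error propagation).** *Let $\bar\pi_J$ be built from bounded nonnegative $Q_0,\dots,Q_J$. Then*

$$\|Q^*-Q^{\bar\pi_J}\|_{L_1(\nu)}\le\mathcal E(\pi^*)+\mathcal E(\bar\pi_J)+\zeta^{J+1}(\mathcal B+\|Q_0\|_\infty).$$

*Proof.* Insert $\bar R=Q_j-\zeta PV_{j-1}-\varepsilon_j$ with $j=J-m+1$, and use $Q_j\le V_j$. For every $\pi$,

$$\sum_{m=1}^J\zeta^{m-1}\rho^\pi_m(\bar R)\le\rho_1^\pi(V_J)-\zeta^J\rho^\pi_{J+1}(V_0)-\sum_{m=1}^J\zeta^{m-1}\rho_m^\pi(\varepsilon_{J-m+1}),$$

with equality for $\bar\pi_J$. The term $\rho^\pi_1(V_J)$ does not depend on $\pi$. Extending the left sum to infinity adds between $0$ and $\zeta^J\mathcal B$. The policy error is $\zeta$ times the difference of the infinite sums for $\pi^*$ and $\bar\pi_J$. ∎

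### C.1 Statistical Error

For $f,g\in\mathcal F_b$, put $v=V_g-b\in[0,1]$, and

$$\varepsilon=f-\mathcal T^*g,\qquad \sigma_g^2=2\bar R+2\zeta^2\big(P(v^2)-(Pv)^2\big).$$

The residual in (2) is

$$\delta=(f-b)(U)-R-\zeta v(X')+(1-\zeta)b. \tag{5}$$

Hence $|\delta|\le2$. Given $U$ and the past, $\delta$ has mean $\varepsilon(U)$ and variance at most $\sigma_g^2(U)$. In particular $|\varepsilon|\le2$.

**Theorem C.1.** *Let $N=\mathcal W^2\mathcal D(\mathcal D^2+\log n)$ and $m_1=\lceil c\,t_{\rm mix}(d\mathcal D^2+d\log n)^{1/\eta}\rceil$. There are random variables $\Delta\ge1/n$ and $\Gamma\ge0$, with $\mathbb E\Delta\le cN/n$ and $\mathbb E\Gamma\le cm_1N/n$, such that*

$$|\mathbb P_nw\delta-\mathbb P_nw\varepsilon|\le\mathbb P_nw^2\delta^2+\Delta, \tag{6}$$

$$\mathbb P_nw^2\delta^2\le2\,\mathbb P_nw^2(\varepsilon^2+\sigma_g^2)+\Delta, \tag{7}$$

$$\mu(h)\le2\,\mathbb P_nh+\Gamma. \tag{8}$$

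*These hold simultaneously for all $b\in[0,\mathcal B]$, $f,g\in\mathcal F_b$, $w\in\mathcal G$ and all $[0,1]$-valued $h\in\mathcal N^+$.*

*Proof.* A member of $\mathcal N^+$ has at most $c\mathcal W^2\mathcal D$ parameters. By induction over layers, it is $e^{c\mathcal D^2}$-Lipschitz in its input and its parameters, for the maximum norms. So every subset of $\mathcal N^+$ has a $1/n$-net of size at most $e^{cN}$ in the supremum norm. By (5), and since $(1-\zeta)b\in[0,1]$, the same holds for the class of products $y=w\delta$.

We use a consequence of Jensen's inequality: if $\mathbb Ee^{Y_l}\le1$ for $l=1,\dots,M$, then $\mathbb E\max_l(Y_l)_+\le\log(M+1)$.

*Proof of (6) and (7).* Since $|y|\le1/2$, we have $e^{\pm y-y^2}\le1\pm y$ and $e^{y^2}\le1+2y^2$. Let $\mathbb E_i$ denote expectation given $U_i$ and $Z_1,\dots,Z_{i-1}$. By successive conditioning, the exponentials of

$$\sum_i\big[\pm(y_i-\mathbb E_iy_i)-y_i^2\big]\qquad\text{and}\qquad\sum_i\big[y_i^2-2\mathbb E_iy_i^2\big]$$

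have mean at most one. Apply the maximal inequality on the net. Passing to the whole class changes each summand by at most $c/n$. Dividing by $n$ gives (6) and (7).

*Proof of (8).* Partition $\mathcal X\times\mathcal A$ into $T\le|\mathcal A|\lceil ne^{c\mathcal D^2}\rceil^d$ cells on which every $h$ oscillates by at most $1/n$. The constant in $m_1$ is chosen so that $T\alpha_{m_1}\le1/n$. There is a family of at most $e^{cN}$ cellwise constant $[0,1]$-valued functions that approximates every $h$ within $2/n$.

Let $\mathcal P_i=\sigma(Z_l:l\le i-m_1)$, and put

$$\vartheta_i=\sum_{\text{cells }I}|\mathbb P(U_i\in I\mid\mathcal P_i)-\mu(I)|.$$

Apply Definition 2.1 to $\{U_i\in I\}$ and to the event that the corresponding difference is positive. This gives $\mathbb E\vartheta_i\le2T\alpha_{m_1}\le2/n$. Every $h$ in the finite family satisfies

$$\mu(h)\le\mathbb E[h(U_i)\mid\mathcal P_i]+\vartheta_i .$$

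Since $e^{-h}\le1-h/2$, the exponential of $\sum_i\big(\tfrac12\mathbb E[h(U_i)\mid\mathcal P_i]-h(U_i)\big)$ has mean at most one when $i$ runs through one residue class modulo $m_1$. Apply the maximal inequality to each class and add the results. The expected supremum of $\mu(h)-2\mathbb P_nh$ is then at most $cm_1N/n+2/n+6/n$. ∎

By (6) and $|w|\le1/4$,

$$\widehat{\mathcal L}(f,g)\le\Delta+\tfrac14\mathbb P_n(|\varepsilon|-\tau)_+. \tag{9}$$

### C.2 Approximation Error

**Definition C.2 (Hölder class).** A function $f$ on $[0,1]^d$ belongs to $\mathcal H^\gamma(B)$ if $|\partial^\iota f|\le B$ for all multi-indices with $|\iota|\le s$, and $|\partial^\iota f(x)-\partial^\iota f(y)|\le B\|x-y\|_\infty^r$ when $|\iota|=s$. On $\mathcal X\times\mathcal A$, this is required for each action.

The next construction is a fully connected version of those of Yarotsky (2017) and Schmidt-Hieber (2020). We use Lemma A.2 of the latter: for each integer $q\ge1$, some ReLU network of width $6$ and depth $q+4$, with parameters in $[-1,1]$, maps $[0,1]^2$ into $[0,1]$ and is within $2^{-q}$ of the product of its inputs.

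**Theorem C.2.** *If the integer $c_0$ is large enough, every $f\in\mathcal H^\gamma(3L)$ is uniformly within $\tau/2$ of a member of $\mathcal N$.*

*Proof.* For $0\le i\le k$ and $0\le l\le2k+1$, define

$$\varphi_i(y)=(1-|ky-i|)_+,\qquad \psi_l(y)=\big(1-\operatorname{dist}(k^2y-l,\,(2k+2)\mathbb Z)\big)_+.$$

Both families sum to one on $[0,1]$. Each function is computed with constant width and depth $O(\log(2k))$, because the distance to a lattice is obtained by repeated reflections.

The set $\{\varphi_i>0\}$ is an open interval of length $2/k$. The components of $\{\psi_l>0\}$ have length $2/k^2$ and are $2/k$ apart. Hence the tensor products $\varphi_{\mathbf i}\psi_{\mathbf l}$ form a partition of unity on $[0,1]^d$, and each is supported in a cube of side $2/k^2$.

On each nonempty support, take the Taylor polynomial $\sum_{|\iota|\le s}a_{\mathbf i,\mathbf l,\iota}x^\iota$ of $f$ at a point of that support. Its error there is at most $3Ld^s(2/k^2)^\gamma=\tau/4$, and its coefficients are at most $3Le^{2d}$ in absolute value. So $f$ is within $\tau/4$ of

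$$\sum_{\mathbf i,\iota}\big[x^\iota\varphi_{\mathbf i}(x)\big]\cdot\Big[\sum_{\mathbf l}a_{\mathbf i,\mathbf l,\iota}\psi_{\mathbf l}(x)\Big].$$

There are at most $(ck)^d$ functions $x^\iota\varphi_{\mathbf i}$ and $\psi_{\mathbf l}$. Compute them in parallel, each with at most $d+s$ approximate multiplications. One affine layer forms the second brackets. Clip these to $[-3Le^{2d},3Le^{2d}]$ and multiply them by the first brackets, using an affine rescaling to $[0,1]$.

The added error is at most $(ck)^{2d}2^{-q}$, which is below $\tau/4$ for some $q\le c\log\mathcal W$. The width is at most $(ck)^d$, the depth is at most $cdq$, and the parameters are at most $(ck)^{2d}$. Here $c$ does not depend on $c_0$, so a large $c_0$ suffices. ∎

We must also approximate $Q^*$ inside a window of length $S$. The next theorem does this and needs no smoothness. The idea is that a mixing trajectory keeps returning to states of high value, and an optimal policy keeps the value high for a long time. Switching between the two would therefore accumulate more mass on those states than (A2) permits, unless they are very rare.

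**Theorem C.3.** *Assume (A1)–(A3), and let $S$ be as in Theorem 2.2. There are $b\in[0,\mathcal B]$ and $v:\mathcal X\to[0,S]$ such that $\widetilde Q=b+\bar R+\zeta Pv$ takes values in $[b,b+S]$ and*

$$\mu(|\widetilde Q-\mathcal T^*\widetilde Q|)\le16R_{\max}/n.$$

*Proof.* Rescale so that $R_{\max}=1$. If $S=\mathcal B$, take $b=0$ and $v=V^*$. Otherwise put $m=m_0$, $\ell=\lceil6C\rceil$ and $\epsilon=1/(nC)$. Then $(\ell+1)m\le8Cm\le H/2$. Also $\alpha_m\le e^{-2\Lambda}$, so $HC\mathcal B\alpha_m\le\epsilon$.

Let $P_0$ and $P_*$ be the state transition operators of the behavior policy and of $\pi^*$. Let $\mathcal M\phi=\max_aP\phi(\cdot,a)$. This operator is monotone and dominates both $P_0$ and $P_*$.

*Step 1: mixing.* For $\phi:\mathcal X\to[0,\mathcal B]$ and $j\ge m$,

$$\mu\big((\mu(\phi)-P_0^j\phi)_+\big)\le\mathcal B\alpha_m. \tag{10}$$

Indeed, with $E=\{P_0^j\phi(X_1)<\mu(\phi)\}$, the left side equals $-\int_0^{\mathcal B}\operatorname{Cov}(1_E,1_{\{\phi(X_{1+j})>y\}})\,dy$.

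*Step 2: coverage when starting from $\mu$.* For such $\phi$ and $0\le i\le\ell m$, we claim that

$$\mu(\mathcal M^i\phi)\le2C\mu(\phi)+\epsilon. \tag{11}$$

In (A2), the indices above $(\ell+1)m$ have total weight $\zeta^{(\ell+1)m}\ge1/2$. So one of them, say $M$, has $c(M)\le2C$. Let $\nu_1$ be the state law at step $1$. It satisfies $\nu_1\le c(1)\mu\le HC\mu$.

From step $1$, follow the behavior policy for $j=M-1-i\ge m$ steps. Then follow the $i$ decision rules that attain $\mathcal M^i\phi$. This is a Markov policy, so

$$\nu_1(P_0^j\mathcal M^i\phi)\le2C\mu(\phi).$$

By (10), the left side is at least $\mu(\mathcal M^i\phi)-HC\mathcal B\alpha_m$. This proves (11).

*Step 3: the lower tail.* Put $\bar v=\mu(V^*)$, $\phi_y=(V^*-y)_+$ and $F(y)=\mu(\phi_y)$. We have $V^*\ge\zeta P_0V^*\ge P_0V^*-1$, and hence $V^*\ge P_0^mV^*-m$. By (10),

$$\mu\big((\bar v-m-V^*)_+\big)\le\epsilon,\qquad F(\bar v)=\mu\big((\bar v-V^*)_+\big)\le2m.$$

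*Step 4: the upper tail.* Since $V^*\le1+P_*V^*$, Jensen's inequality gives $\mathcal M\phi_y\ge\phi_{y+1}$. Fix $y\ge\bar v$. For $0\le i\le\ell$, let $g_i=\mathcal M^{im}\phi_y$ and $a_i=\mu(g_i)$. By (11),

$$a_i\le2CF(y)+\epsilon\le\ell m.$$

For $i<\ell$, we have $g_{i+1}\ge\max\{\phi_{y+\ell m},P_0^mg_i\}$. Applying (10) to $g_i$ yields

$$a_{i+1}\ge\mu\big(\max\{\phi_{y+\ell m},a_i\}\big)-\epsilon=a_i+F(y+\ell m+a_i)-\epsilon\ge a_i+F(y+2\ell m)-\epsilon .$$

Summing over $i$ gives $\ell F(y+2\ell m)\le2CF(y)+(\ell+1)\epsilon$. Thus

$$F(y+2\ell m)\le F(y)/3+2\epsilon.$$

Iterating $\lceil\Lambda\rceil$ times from $y=\bar v$ gives $F(\bar v+2\ell m\lceil\Lambda\rceil)\le3^{-\Lambda}\mathcal B+3\epsilon\le4\epsilon$.

*Step 5: truncation.* Let $\widetilde V$ be $V^*$ clipped to $[\bar v-m,\ \bar v+2\ell m\lceil\Lambda\rceil]$. This interval has length at most $S-1$, and $0\le\widetilde V\le\mathcal B$. By Steps 3 and 4, $\phi=|\widetilde V-V^*|$ has $\mu(\phi)\le5\epsilon$.

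Take $b=\zeta\inf\widetilde V$ and $v=\widetilde V-\inf\widetilde V$. Then $\widetilde Q=\bar R+\zeta P\widetilde V$ has the stated range. Moreover $|\widetilde Q-Q^*|\le P\phi$, so $|\widetilde V-V_{\widetilde Q}|\le\phi+\mathcal M\phi$. Since $\widetilde Q-\mathcal T^*\widetilde Q=\zeta P(\widetilde V-V_{\widetilde Q})$, stationarity and (11) give

$$\mu(|\widetilde Q-\mathcal T^*\widetilde Q|)\le5(1+2C)\epsilon+\epsilon\le16/n.\qquad∎$$

### C.3 Bounding the Bellman Residuals

We first show that a small loss controls the residual through its variance.

**Lemma C.1.** *Let $f,g\in\mathcal F_b$ with $\mathcal T^*g-b\in\mathcal H^\gamma(3L)$, and put $D=\widehat{\mathcal L}(f,g)+3\Delta$.*

*(i) For every $0<\lambda\le1/4$,*

$$\mu\big((|\varepsilon|-5\tau)_+\big)\le4\lambda\,\mathbb P_n\delta^2+2D/\lambda+2\Gamma.$$

*(ii) If the MDP is $L$-smooth, the condition on $g$ is automatic. There is then $\lambda_0=1/(cd)\le1/64$ such that, for every $0<\lambda\le\lambda_0$,*

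$$\mu\big((|\varepsilon|-7\tau-8\lambda\sigma_g^2)_+\big)\le4D/\lambda+2\Gamma .$$

*Proof.* In a smooth MDP, $\mathcal T^*g-b=\bar R-(1-\zeta)b+\zeta Pv\in\mathcal H^\gamma(3L)$. Derivatives of $Pv$ of order below $s$ are $dL$-Lipschitz for $\|\cdot\|_\infty$, so Leibniz's rule gives $\sigma_g^2\in\mathcal H^\gamma(cd)$. Choose $\lambda_0$ so that $8\lambda\sigma_g^2\in\mathcal H^\gamma(3L)$ for $\lambda\le\lambda_0$.

In case (i), set $\theta=0$. In case (ii), Theorem C.2 gives $\theta\in\mathcal N+\tau$ with

$$8\lambda\sigma_g^2\le\theta\le8\lambda\sigma_g^2+2\tau.$$

In both cases, choose $\bar f\in b+\mathcal N$ within $\tau$ of $\mathcal T^*g$. Define

$$u=f-\bar f,\qquad z=(|u|-3\tau-\theta)_+,\qquad \chi=\operatorname{sign}(u)\min\{1,z/\tau\},\qquad h=(z-\tau)_+ .$$

Note that $\chi=\big[\big((u-3\tau-\theta)_+-(-u-3\tau-\theta)_+\big)/\tau\big]_{-1}^1$. So $\chi$ and $h$ are computed by three members of $\mathcal N$ in parallel, followed by a bounded number of small layers. For large $c_0$, both $\tau$ and $1/\tau$ are at most $2^{\mathcal D}$. Hence $w=\lambda\chi\in\mathcal G$ and $h/2\in\mathcal N^+$.

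Since $|u-\varepsilon|\le\tau$, wherever $\chi\ne0$ it has the sign of $\varepsilon$, and there $|\varepsilon|\ge z+2\tau+\theta$. Also

$$(|\varepsilon|-5\tau-\theta)_+\le h\le|\chi|z\le2. \tag{12}$$

By (2) and (6),

$$\lambda\,\mathbb P_n\big[|\chi|(|\varepsilon|-\tau)\big]\le2\,\mathbb P_nw^2\delta^2+\widehat{\mathcal L}(f,g)+\Delta. \tag{13}$$

In case (i), this gives $\mathbb P_nh\le2\lambda\mathbb P_n\delta^2+D/\lambda$.

In case (ii), insert (7) into (13), and use $\chi^2\le|\chi|$ and $4\lambda\varepsilon^2\le|\varepsilon|/2$. We obtain

$$\mathbb P_n\big[|\chi|\,(|\varepsilon|/2-\tau-4\lambda\sigma_g^2)\big]\le D/\lambda.$$

The integrand is at least $|\chi|z/2$, so $\mathbb P_nh\le2D/\lambda$.

In both cases, apply (8) to $h/2$ and use (12). ∎

Next we bound the accumulated variances. Part (ii) adapts the total-variance argument of Azar et al. (2013). Part (i) is a pathwise analogue along the observed trajectory.

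**Lemma C.2.** *(i) In the setting of Theorem 2.1, $\widehat{\mathcal L}(\widehat Q_j,\widehat Q_{j-1})\le\Delta$. The corresponding values $q_j=\mathbb P_n\delta^2$ satisfy*

$$\sum_{m=1}^J\zeta^{m-1}q_{J-m+1}\le c(1+H\tau+H\Delta).$$

*(ii) For any $Q_0,\dots,Q_J\in\mathcal F_b$ and any Markov policy $\pi$,*

$$\sum_{m=1}^J\zeta^{m-1}\rho_m^\pi(\sigma^2_{Q_{J-m}})\le12\mathcal B+4\mathcal E(\pi).$$

*Proof.* (i) Here $\mathcal B=1$ and $b=0$. Clipping the network of Theorem C.2 gives a member of $\mathcal F_0$ within $\tau$ of $\mathcal T^*\widehat Q_{j-1}$. The first claim follows from (9).

Write $f=\widehat Q_j$, $Y=R+\zeta V_{j-1}(X')\in[0,2]$ and $\Phi_j=(2-V_j)^2\in[1,4]$. Then

$$\delta^2=(2-Y)^2-(2-f)^2-2(2-f)\delta\le\Phi_{j-1}(X')+4/H-\Phi_j(X)-2(2-f)\delta .$$

Testing (2) with $w=-(2-f)/16\in\mathcal G$ gives

$$-2\,\mathbb P_n(2-f)\delta\le32\Delta+4\tau+q_j/2.$$

Put $p_j=n^{-1}\sum_i\Phi_j(X_i)$. Since $X_i'=X_{i+1}$, the average of $\Phi_{j-1}(X_i')$ is at most $p_{j-1}+3/n$. Therefore

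$$q_j\le2(p_{j-1}-p_j)+8/H+6/n+8\tau+64\Delta.$$

The partial sums of $p_{J-m}-p_{J-m+1}$ are at most $3$. By summation by parts, so is their discounted sum. The claim follows from $\Delta\ge1/n$.

(ii) Put $v_j=V_j-b$ and $\Psi_j=(1-v_j)^2$. From $\zeta Pv_{j-1}=Q_j-\varepsilon_j-\bar R-\zeta b$ we get

$$\zeta(1-Pv_{j-1})\ge(1-v_j)-(1+b)/H-|\varepsilon_j|.$$

Use $y^2\ge y_0^2+2y_0(y-y_0)$ with $y_0=1-v_j\in[0,1]$. This yields

$$\zeta^2\big(P(v_{j-1}^2)-(Pv_{j-1})^2\big)=\zeta^2P\Psi_{j-1}-\zeta^2(1-Pv_{j-1})^2\le\zeta P\Psi_{j-1}-\Psi_j+\frac{2(1+b)}H+2|\varepsilon_j|.$$

Set $j=J-m+1$, integrate against $\zeta^{m-1}\rho_m^\pi$ and sum. The terms in $\Psi$ telescope to at most $1$. The discounted rewards sum to at most $\mathcal B$. Since $1\le\mathcal B$ and $b\le\mathcal B$, the claim follows. ∎

### C.4 Proofs of Theorems 2.1 and 2.2

We first show that, in every case and for every Markov policy $\pi$, possibly data dependent,

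$$\mathbb E\,\mathcal E(\pi)\le c\Big[H\tau+H\sqrt{\xi N}+H^2\xi\,(m_1+d)N/\mathcal B\Big]. \tag{14}$$

*Theorem 2.1(a) and (b).* Here $\mathcal B=1$ and $D\le4\Delta$. Lemma C.1(i) holds for all $\lambda$ simultaneously, so we may optimize it pathwise:

$$\mu\big((|\varepsilon_j|-5\tau)_+\big)\le c\big(\sqrt{\Delta q_j}+\Delta+\Gamma\big).$$

Consequently,

$$\mathcal E(\pi)\le5H\tau+cHC(\Delta+\Gamma)+c\sqrt\Delta\sum_{m=1}^J\zeta^{m-1}c(m)\sqrt{q_{J-m+1}}.$$

In case (a), $q_j\le4$ bounds the last term by $cHC\sqrt\Delta$. In case (b), Cauchy–Schwarz and Lemma C.2(i) bound it by

$$cC\sqrt{H\Delta(1+H\tau+H\Delta)}\le c\big(C\sqrt{H\Delta}+H\tau+C^2H\Delta\big).$$

Taking expectations gives (14) in both cases.

*Theorem 2.1(c) and Theorem 2.2.* In both settings, $\xi=C\mathcal B/(Hn)$ after rescaling. For Theorem 2.2, take $Q_0=\dots=Q_J=\widehat Q$, so that $\bar\pi_J=\widehat\pi$. Let

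$$\bar D=\max_j\widehat{\mathcal L}(Q_j,Q_{j-1})+3\Delta.$$

For the iterative form, $\bar D\le4\Delta$. For the fixed-point form, take $b$ and $\widetilde Q$ from Theorem C.3. Smoothness gives $\widetilde Q-b\in\mathcal H^\gamma(2L)$, so some nonrandom $f\in\mathcal F_b$ is within $\tau/2$ of $\widetilde Q$. Then

$$|f-\mathcal T^*f|\le\tau+|\widetilde Q-\mathcal T^*\widetilde Q|.$$

By (4) and (9), $\mathbb E\widehat{\mathcal L}(\widehat Q,\widehat Q)\le\mathbb E\Delta+4/n$. In both forms, therefore, $\mathbb E\bar D\le cN/n$.

Lemma C.1(ii), Lemma C.2(ii) and (A2) give, for $\lambda\le\lambda_0$,

$$\mathcal E(\pi)\le7H\tau+8\lambda\big(12\mathcal B+4\mathcal E(\pi)\big)+HC\big(4\bar D/\lambda+2\Gamma\big).$$

Since $32\lambda\le1/2$, the term in $\mathcal E(\pi)$ on the right can be absorbed. Taking expectations with $\lambda=\min\{\lambda_0,\sqrt{HCN/(\mathcal Bn)}\}$ proves (14).

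*Choice of the network size.* In all cases $\xi\ge1/(Hn)$, so $\log k\le\Lambda$ when $c_1\ge1$. Hence $\mathcal D\le cd^2\Lambda$. Fixed powers of $d$ are at most $c^d$. So, for a constant $c'\ge1$ independent of $c_1$,

$$N\le(c'k)^{2d}\Lambda^3,\qquad (m_1+d)N\le t_{\rm mix}(c'k)^{2d}\Lambda^{3+2/\eta}.$$

Set $c_1=2c'$. If $\xi^{-1/(4\gamma+2d)}<c_1$, then $e_n\ge c_1^{-2\gamma}\mathcal B$. The theorems are then trivial, because the error is at most $\mathcal B$.

Otherwise $c'k\le\xi^{-1/(4\gamma+2d)}$. This gives $\xi(c'k)^{2d}\le\xi^{2\beta}$, while $\tau\le cd^s\xi^\beta$. So the right side of (14) is at most $\mathrm{Err}(1,\xi)$.

Apply Proposition C.1 and undo the rescaling. For Theorem 2.2, let $J\to\infty$. ∎

### C.5 Proof of Theorem 2.3

We use Assouad's method, with $R_{\max}=1$ and $\mathcal A=\{0,1\}$. Constants may now depend on $\gamma$ and $d$. We begin with part (i).

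*Parameters.* Put

$$G=\min\{\mathcal B,\ Ct_{\rm mix}/32\},\qquad T=\max\{1,16G/C\},\qquad p=\frac{\mathcal B}{4HG},\qquad M=\Big\lceil\Big(\frac{n}{Cp}\Big)^{\frac1{2\gamma+d}}\Big\rceil.$$

Then $1\le T\le\min\{G,t_{\rm mix}/2\}$, $G\le H$ and $pG\le1/4$.

Divide $[0,1/2]^d$ into $M^d$ equal cubes. Let $\phi_l$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside cube $l$ and equal to one on the concentric cube $I_l$ of half the side. For $\omega\in\{\pm1\}^{M^d}$, the function $\Phi_\omega=\sum_l\omega_l\phi_l$ lies in $\mathcal H^\gamma(c_2M^\gamma)$ for some $c_2=c_2(\gamma,d)\ge12$. Set

$$\theta=c_2^{-1}\min\{p,M^{-\gamma}\}\ \ge\ c_2^{-1}2^{-\gamma}\min\{p,(Cp/n)^\beta\}. \tag{15}$$

*The MDPs.* Let $\kappa_0$ be uniform on $\bigcup_lI_l$, called zone 0. Let $\kappa_1$ be uniform on $\{x_1\ge3/4\}$, called zone 1. Fix a smooth $[0,1]$-valued function $z$ of $x_1$ that is $0$ for $x_1\le1/2$ and $1$ for $x_1\ge3/4$.

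The reward is $z(x)/2$. The next state is drawn from $\kappa_1$ with probability

$$q_\omega(x,a)=(1-z(x))\,p+z(x)\Big(1-\frac{1-a}T-\frac aG\Big)+a\theta\Phi_\omega(x),$$

and otherwise from $\kappa_0$. Let $\nu$ have state law $\kappa_0$ and action $0$. The behavior policy plays action $1$ with probability $2/C$ in zone 0, and with probability $1/2$ elsewhere.

*Smoothness and (A3).* We have $Pv=\kappa_0(v)+q_\omega\cdot(\kappa_1(v)-\kappa_0(v))$ and $\theta\Phi_\omega\in\mathcal H^\gamma(1)$. So the MDP is $L$-smooth once $L$ exceeds the Hölder radius of $z$ by one. Under any policy,

$$\mathbb Ez(X_{m+1})\le2p+(1-1/G)\,\mathbb Ez(X_m).$$

Hence $Q^*\le(G+2pGH)/2\le\mathcal B$. Starting from $\nu$, zone 1 has probability at most $2pG\le1/2$ at every step.

*Coverage.* Under the behavior policy, the zones form a two-state Markov chain. It enters zone 1 with probability $p'\in[p/2,3p/2]$ and leaves it with probability $p''=(1/T+1/G)/2\ge p'$. The stationary mass of zone 1 therefore lies in $[pT/4,1/2]$. The density ratios are at most $2\cdot C/2=C$ in zone 0. In zone 1 they are at most $2\cdot2pG/(pT/4)=16G/T\le C$.

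*Mixing.* The second eigenvalue $1-p'-p''$ lies in $[-3/8,\,1-1/(2T)]$, so its modulus is at most $e^{-1/t_{\rm mix}}$. Given its zone, a new state is independent of the past. Thus, for $\eta\le1$,

$$\alpha_m\le e^{-(m-2)/t_{\rm mix}}\le8\exp(-(m/t_{\rm mix})^\eta).$$

*Cost of a wrong action.* Let $D=\kappa_1(V^*)-\kappa_0(V^*)$. The Bellman equation gives

$$D=\tfrac12+\zeta\big[\kappa_1(\max_aq_\omega D)-\kappa_0(\max_aq_\omega D)\big].$$

If $D\le0$, this would imply $D\ge1/2+\zeta D$, which is impossible. So $D>0$, and then $D\ge1/2+\zeta(1-1/G-2p)D$. Since $1/H+1/G+2p\le3/G$, we get $D\ge G/6$. On $I_l$, the optimal action is determined by $\omega_l$, and the other action has $V^*-Q^*=\zeta\theta D$.

*Testing.* Let $\omega$ and $\omega'$ differ only at $l$. The relevant transition laws differ only on $I_l\times\{1\}$, which has stationary probability at most $2/(CM^d)$. There the Kullback–Leibler divergence is at most $16\theta^2/p$. The stationary log-odds of zone 1 differ by at most $4/C$, so the initial state contributes at most $(4/C)^2/8\le1/128$.

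By the chain rule, the divergence between the two data laws is at most

$$\frac{32n\theta^2}{CM^dp}+\frac1{128}\le\frac{32}{144}+\frac1{128}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Draw $\omega$ uniformly. For every $l$ and $m$, the learned rule $\pi_m$ then chooses the wrong action at a uniform point of $I_l$ with probability at least $1/4$.

For every Markov policy,

$$\|Q^*-Q^\pi\|_{L_1(\nu)}=\sum_{m\ge1}\zeta^m\rho_m^\pi(V^*-Q^*),$$

and the state law at each step dominates $\kappa_0/2$. The risk averaged over $\omega$ is therefore at least

$$\zeta^2H\theta D/8\ge HG\theta/192.$$

Now (15), $HGp=\mathcal B/4$ and $G\ge S_0/32$ prove (i).

*Part (ii).* Take $p=1/(4H)$, and define $M$, $\theta$, $\kappa_0$, $\nu$ and the behavior policy as above. Always draw the next state from $\kappa_0$, and pay a Bernoulli reward with mean $p+a\theta\Phi_\omega(x)$.

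This MDP is $L$-smooth, with $c(m)=C/2$ and $\alpha_m=0$ for $m\ge2$. For every $0\le Q\le\mathcal B$, the function $\mathcal T^*Q$ equals $\bar R$ plus a constant and is at most $2p+\zeta\mathcal B\le\mathcal B$. So (A3) and the hypothesis of Theorem 2.1 hold.

A wrong action costs $\theta$, and the testing bound above still applies. The average risk is at least $\zeta H\theta/4$, and (15) proves (ii). ∎
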